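\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Temporal-Causal Inference without Markers via Refutation of Small Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal-Causal Inference without Markers}
\institute{}
\maketitle

\begin{abstract}
We study reinforcement learning when a hidden finite automaton, the cause, decides which of two transition kernels is active.
Corazza et al.\ recover the cause in the limit, provided that it is irreversible and that known marker events certify the active kernel.
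We remove both assumptions and prove a finite-time guarantee.
Our learner proposes hypotheses with no more memory states than the cause.
Their cumulative error is polynomial in the problem size and logarithmic in time, even under policies chosen against them.
This needs neither reachability nor distinguishability of the hidden states.
As a consequence, on every class of such environments, learning the dynamics is as hard as refuting a single small hypothesis, up to a polynomial factor in the number of episodes.
The learner recovers a cause with $n$ states exactly from episodes of length $(2n-1)|S|$, where $S$ is the observed state space.
This replaces the bound $|S|n^2$ and is asymptotically optimal.
\end{abstract}

\section{Introduction}

The effect of an action can depend on events that the current state does not record.
Corazza et al.~\cite{tcirl} model this in reinforcement learning (RL) by a non-Markovian decision process (NMDP) with two phases.
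A hidden deterministic finite automaton (DFA), the cause, reads the labels of an episode and selects the phase.
In their genetic therapy example, visiting gene sites in a particular order turns a worsening disease into a receding one.
Their main theorem says that their algorithm, TCIRL, recovers such a cause almost surely~\cite[Theorem~1]{tcirl}.
Convergence to an optimal policy follows from it.

This guarantee has three limitations.
First, it needs an irreversible cause and known \emph{markers}, which are events possible in only one phase.
If symptoms can rise and fall in both phases, at different rates, then they provide no marker.
Second, the bound on the required episode length is quadratic in the size of the cause.
Third, there is no rate: the proof bounds the number of wrong hypotheses only by the number of DFAs.

The third limitation combines two difficulties.
Exposing the error of one hypothesis may be hard, as when the cause is a secret password.
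In addition, the learner may have to work through many hypotheses.
We show that the second difficulty costs only a polynomial factor.
For deterministic systems this is Angluin's theorem~\cite{angluin87}, whose algorithm replays each prefix with many suffixes.
In a stochastic environment, a history may never occur twice.

Our method, Probe-and-Refute, keeps weights on all models and plays two episodes per round.
One episode tests the current hypothesis.
The other, the probe, follows a policy on which the weighted models disagree most.
The key step is a compression lemma: if models with $n$ states nearly agree under every policy, then their consensus is close to one automaton with $n$ memory states and a clock.
The error of the compression grows only polynomially with the episode length.

Let $n_c$ be the size of the cause and $S$ the observed state space.
We contribute the following results:
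\begin{enumerate}
\item A polynomial bound on the cumulative error of hypotheses with at most $n_c$ memory states, for every environment and every way of testing them (Theorem~\ref{thm:error}).
\item Exact recovery of any regular cause, with an explicit stabilization time and without markers or knowledge of $n_c$ (Theorem~\ref{thm:recovery}), and an eventually optimal policy (Theorem~\ref{thm:policy}).
Episodes of length $(2n_c-1)|S|$ suffice, while $(2n_c-3)(|S|-1)$ can be too short for every learner (Proposition~\ref{prop:length}).
\item A converse showing that, for a suitable exploration rule, the method learns the dynamics with a number of episodes optimal up to a polynomial factor, on every class of environments (Theorem~\ref{thm:equiv}).
We also give an explicit rule whose cost is exponential only in the longest run of states that are both hard to reach and hard to recognize (Theorem~\ref{thm:rule}).
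\end{enumerate}
All bounds count episodes. We make no claim of efficient computation.

\section{Related Work}

We first compare with methods that infer automata during RL, then with guarantees for history-dependent dynamics, and finally name the sources of our techniques.

\subsection{Learning Automata During RL}

TCIRL~\cite{tcirl} and JIRP~\cite{jirp}, which infers reward machines, alternate Q-learning with the synthesis of a smallest automaton that fits all counterexamples.
Both have asymptotic guarantees.
The episode bound of TCIRL, like that of Neider et al.~\cite{neider}, has the form of a product of automaton sizes.
We keep the loop of proposing and refuting hypotheses, but replace the synthesis step and add probes.
Our episode bound uses the partition refinement of Moore~\cite{moore}.

\subsection{History-Dependent Dynamics}

Convergence in the limit without markers is already known for deterministic labeled Markov decision processes (MDPs), from passive data~\cite{mao} and from tests~\cite{tappler}.
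Tappler et al.~\cite{tappler} also give an exact version of Angluin's algorithm, in which a teacher reveals the output distribution after any requested history.
We use only whole episodes.

For regular decision processes, Ronca and De Giacomo~\cite{ronca21} prove sample bounds that depend on the reachability and the distinguishability of states under uniform actions.
Ronca et al.~\cite{ronca22} guide exploration by a partial automaton, but still separate states by statistical tests under uniform actions.
Offline bounds also depend on distinguishability~\cite{cipollone,deb}, which can vanish under a given behavior policy~\cite{murjani}.
Theorems~\ref{thm:error} and~\ref{thm:equiv} involve no such parameter.
On the other hand, the algorithms of~\cite{ronca21,ronca22} run in time polynomial in their parameters, and ours does not.

\subsection{Learning from Queries and Tests}

Polynomially many counterexamples to small hypotheses do not by themselves identify a DFA~\cite{angluin90}, which motivates the probes.
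Querying a point of disagreement, or else proposing the consensus, is the strategy of Heged\H{u}s~\cite{hegedus} and Hellerstein et al.~\cite{hellerstein}.
Decision-estimation coefficients~\cite{foster21,chen} relate learning to testing for general stochastic models, and Chen et al.~\cite{chen} treat estimation under all policies.
Their estimators are mixtures of models, which in our setting need not have small memory.
Our new step is to replace the mixture by a small automaton, whose states a tester can enumerate, reach and compare.

We borrow square-root likelihood weights from~\cite{zhang,chen} and the simulation argument in Theorem~\ref{thm:equiv} from the lower bounds of~\cite{foster21}.
The explicit rule adapts the conformance tests of Vasilevskii~\cite{vasilevskii} and Chow~\cite{chow}.

\section{Preliminaries}

Let $S$, $A$ and $\Sigma$ be finite sets of base states, actions and labels.
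An outcome $o\in\Sigma\times S$ consists of the label of a step and the next base state.
A history $x=s_0a_0o_1\cdots a_{t-1}o_t$ has length $|x|=t$.

An \emph{environment} $F$ specifies a distribution of $s_0$ and a distribution $F(\cdot\mid x,a)$ of outcomes for every history and action.
We write $F(x)$ for the product of these probabilities along $x$, and call $x$ attainable in $F$ if $F(x)>0$.
The continuation of $F$ after $x$ is $F_x$.

\begin{definition}[Model]
A model with $n$ states consists of a DFA over $\Sigma$ with $n$ states, an initial distribution on $S$, and two kernels $P_1,P_2$ from $S\times A$ to outcomes.
After a history that ends in $s$, action $a$ draws the outcome from $P_2(\cdot\mid s,a)$ if the DFA accepts the labels so far, and from $P_1(\cdot\mid s,a)$ otherwise.
\end{definition}

A \emph{product state} pairs a base state with a DFA state. It determines the continuation of the model.

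\begin{assumption}[Regular Cause]\label{asm:cause}
The true environment $M^*$ is a model.
\end{assumption}

This includes the two-phase NMDPs of~\cite{tcirl}, where in addition the cause is definable in linear temporal logic on finite traces ($\mathrm{LTL}_f$) and its DFA is \emph{successor-closed}, meaning that it never leaves the accepting set.
Episodes have $m$ steps. An episode that terminates early stays in its terminal state.

Policies may be randomized and depend on the history.
Under a policy $\pi$, an episode $x$ has probability $\pi(x)F(x)$, where $\pi(x)$ is the probability that $\pi$ takes the actions of $x$.
The Hellinger distance $h$, given by $h^2(P,Q)=1-\sum\sqrt{PQ}$, is a metric.
Its square is convex, and the total variation distance satisfies $\TV^2\le 2h^2$.

We write $h_\pi(F,G)$ and $\TV_\pi(F,G)$ for the distances between the episode laws under $\pi$.
Both $h_\pi^2$ and $\TV_\pi$ are linear in the weights $\pi(x)$.
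Mixing policies therefore averages them, and deterministic policies attain their maxima.

The following facts are known~\cite{jayram,foster24,foster21}. We include a short proof.

\begin{lemma}[Chain Rule]\label{lem:chain}
Let $P,Q$ be laws of a finite sequence, and let $h_i$ be the Hellinger distance between their conditional laws of entry $i$ given the earlier entries.
Then $h^2(P,Q)\le 9\sum_i\E_P h_i^2$, and $\E_P h_i^2\le 4h^2(P,Q)$ for every $i$.
\end{lemma}

\begin{proof}
Let $Y_i$ be the square root of the ratio of the conditional probabilities of entry $i$ under $Q$ and $P$.
Under $P$ and given the earlier entries, $1-Y_i$ has mean $h_i^2$ and second moment at most $2h_i^2$.
For $z,y\ge0$, the function $\phi(z)=2(1-z)/(1+z)$ satisfies $\phi(z)\ge1-z$ and
\[
\phi(zy)-\phi(z)=\frac{4z}{(1+z)^2}(1-y)+\frac{4z^2}{(1+z)^2(1+zy)}(1-y)^2 .
\]
The two coefficients lie in $[0,1]$ and $[0,4]$, and $\phi(1)=0$.
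Telescoping gives $h^2(P,Q)=\E_P[1-\prod_iY_i]\le\E_P\,\phi(\prod_iY_i)\le9\sum_i\E_Ph_i^2$.

Next, let $P'$ draw the first $i-1$ entries from $P$ and entry $i$ from the conditional law of $Q$.
Then $(\E_Ph_i^2)^{1/2}=h(P_{\le i},P')\le h(P_{\le i},Q_{\le i})+h(Q_{<i},P_{<i})\le2h(P,Q)$.
\qed
\end{proof}

\section{Method}

We begin with the goal of the learner and the form of its hypotheses.
We then show how to synthesize a hypothesis and give the training procedure.
The last two parts bound the episode length and prove the guarantees.

\subsection{Problem Setting}

Prior knowledge, if there is any, is given as a set of \emph{admissible} models that contains $M^*$.
For each DFA, the admissible choices of initial distribution and kernels must form a closed set.
By default all models are admissible.

A DFA is \emph{correct} if some admissible model $M$ with this DFA has $M(x)=M^*(x)$ for all histories of all lengths.
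Let $n_c$ be the least size of a correct DFA, and represent $M^*$ by such a DFA.
The learner must find one.

For environments or continuations $F,G$, let $d_r(F,G)$ be the maximum, over policies, of the total variation distance between the laws of their first $r$ steps.
We fix $1\le J\le m$ and write $d=d_J$.
One may take $J=m$ except in Section~\ref{sec:rule}.
The \emph{gap} is
\[
\Delta=\inf\{d(M,M^*): M\text{ admissible, with an incorrect DFA of size at most }n_c\},
\]
with $\Delta=1$ if there is no such model.

\begin{definition}[Hypothesis]
A hypothesis with $n$ states is an environment $\Hy$ on $m$ steps together with a map $q$ from histories to $\{1,\dots,n\}$.
The configuration of a history $x$ ending in $s$ is $y(x)=(|x|,s,q(x))$.
Both $\Hy(\cdot\mid x,a)$ and $y(xao)$ must depend on $x$ only through $y(x)$.
\end{definition}

A hypothesis is thus a finite-horizon MDP with $n|S|$ states per step.
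In round $k$, the learner proposes a hypothesis $\Hy_k$ with $n_k$ states, and an \emph{exploration rule} answers with a policy $\pi_k$.
The rule may use $\Hy_k$, all earlier data and even $M^*$.

\begin{definition}[Refutation Ratio]
A rule has refutation ratio $\kappa\ge1$ if $d(\Hy_k,M^*)^2\le\kappa\,h^2_{\pi_k}(\Hy_k,M^*)$ in every round with $n_k\le n_c$.
\end{definition}

A finite ratio requires nothing of the environment.
The $\eps$-greedy exploration of TCIRL, with floor $\eps_{\min}$, has $\pi_k(x)\ge(\eps_{\min}/|A|)^J$ for $|x|=J$.
It therefore has ratio $2(|A|/\eps_{\min})^J$.
Section~\ref{sec:explore} studies better rules.

\subsection{Hypothesis Synthesis}

The synthesis merges histories with similar futures.
A merge could redirect the process to a history about which the models know little, so that errors compound.
We prevent this by merging a history only into one with no more remaining disagreement.

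\begin{lemma}[Compression]\label{lem:compress}
Let $\nu$ be a distribution over models with $n$ states, let $F$ be any environment, and let $\eta=\max_\pi\E_{M\sim\nu}h_\pi^2(F,M)$.
There is a hypothesis $\Hy$ with $n$ states such that $h_\pi^2(F,\Hy)\le144\,n^2m^3\eta$ for every policy $\pi$.
\end{lemma}

\begin{proof}
In this proof, continuations run until step $m$.
Define the remaining disagreement by $b(x)=0$ for $|x|=m$ and
\[
b(x)=\max_a\Big[\E_{M\sim\nu}h^2\big(F(\cdot\mid x,a),M(\cdot\mid x,a)\big)+\sum_oF(o\mid x,a)\,b(xao)\Big].
\]
This is the largest expected sum of one-step disagreements that a policy can collect in $F_x$.
Apply the first part of Lemma~\ref{lem:chain} to any policy $\pi$ from $x$, and the second part to the policy that attains $b$.
We obtain
\begin{equation}\label{eq:b}
\E_{M\sim\nu}h^2_\pi(F_x,M_x)\le9\,b(x),\qquad \E_{s_0\sim F}\,b(s_0)\le4m\eta .
\end{equation}

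Group the histories by length and last base state.
Within a group, let $\sep(x,x')=\max_\pi h_\pi^2(F_x,F_{x'})$, and process the histories in nondecreasing order of $b$.
If an earlier representative $x'$ has $\sep(x,x')\le36n^2b(x)$, set $r(x)=x'$.
Otherwise make $x$ a representative and set $r(x)=x$.
In both cases,
\begin{equation}\label{eq:r}
b(r(x))\le b(x),\qquad \sep(x,r(x))\le36n^2b(x).
\end{equation}

Each group has at most $n$ representatives.
Suppose that one has $n+1$.
Every model sends two of them to the same DFA state, and there are at most $n^2$ pairs.
So some pair $x',x$, with $x'$ earlier, has $M_{x'}=M_x$ with $\nu$-probability at least $1/n^2$.
For these models and the policy $\pi$ attaining $\sep(x,x')$,
\[
\sep(x,x')\le2h_\pi^2(F_x,M_x)+2h_\pi^2(F_{x'},M_{x'}).
\]
Taking expectations and using~\eqref{eq:b} gives $\sep(x,x')/n^2\le18b(x)+18b(x')\le36b(x)$.
Then $x$ would not have become a representative.

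Now let $\hat r(s_0)=s_0$ and $\hat r(xao)=r(\hat r(x)ao)$.
Give $\Hy$ the initial distribution of $F$ and put $\Hy(\cdot\mid x,a)=F(\cdot\mid\hat r(x),a)$.
Numbering the representatives within each group makes $\Hy$ a hypothesis with $n$ states.

Fix $\pi$, and let $x_t$ be the history after $t$ steps of $\pi$ in $\Hy$.
Put $x'_{t+1}=\hat r(x_t)a_to_{t+1}$.
The definition of $b$ gives $\E[b(x'_{t+1})\mid x_t,a_t]\le b(\hat r(x_t))$, and \eqref{eq:r} gives $b(\hat r(x_{t+1}))\le b(x'_{t+1})$.
By induction and~\eqref{eq:b}, $\E\,b(x'_{t+1})\le4m\eta$ for all $t<m$.

Let $G_t$ be the environment that follows $\Hy$ for $t$ steps and then continues as $F_{\hat r(x_t)}$, so that $G_0=F$ and $G_m=\Hy$.
Both $G_t$ and $G_{t+1}$ follow $\Hy$ for $t+1$ steps.
They then continue as $F_{x'_{t+1}}$ and $F_{r(x'_{t+1})}$, respectively.
Hence
\[
h_\pi^2(G_t,G_{t+1})\le\E\,\sep\big(x'_{t+1},r(x'_{t+1})\big)\le144\,n^2m\eta .
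\]
The triangle inequality for $h_\pi$ over these $m$ pairs proves the lemma.
\qed
\end{proof}

\subsection{Training Procedure}

The prior on models with $n$ states picks uniformly one of the $n^{n|\Sigma|}2^n$ DFAs on $\{1,\dots,n\}$ with initial state $1$.
It picks the initial distribution and all kernel rows independently and uniformly from their simplices, whose total dimension is at most $D=2|S|^2|A||\Sigma|$.

Let $L_k(M)$ be the product of $M(x)$ over the $2k$ episodes before round $k$.
Let $W_n(k)$ be the mean of $\sqrt{L_k}$ under the prior for size $n$, and let $\nu_{n,k}$ have density $\sqrt{L_k}/W_n(k)$ with respect to that prior.
For a confidence parameter $\delta\in(0,1)$, put
\[
\Lambda_n(k)=n|\Sigma|\ln n+n+1+D\ln\big(1+k(m+1)\big)+\ln\frac{k+1}{\delta}.
\]
Algorithm~\ref{alg:par} uses the smallest size whose weight is within a factor $e^{\Lambda_n(k)}$ of a weighted mean over all sizes.
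Such a size exists, because some weight is at least that mean.

After $K$ rounds, call a model $M$ \emph{$\eps$-supported} if $d(M,\Hy_k)\le\eps$ for more than half of the rounds $k<K$.
Two $\eps$-supported models share such a round, so they are within distance $2\eps$.
The output step uses a fixed enumeration of the DFAs in order of size.

\begin{algorithm}[tbp]
\caption{Probe-and-Refute}\label{alg:par}
\begin{algorithmic}[1]
\State \textbf{Input:} exploration rule, lengths $J\le m$, confidence $\delta$, admissible models
\For{$k=0,1,2,\dots$}
\State $n_k\gets$ least $n$ with $e^{\Lambda_n(k)}W_n(k)\ge\sum_{j\ge1}2^{-j}W_j(k)$
\State $\nu\gets\nu_{n_k,k}$, and let $F$ be the environment with $F(x)=\E_{M\sim\nu}M(x)$
\State $\Hy_k\gets$ the hypothesis of Lemma~\ref{lem:compress} for $\nu$ and $F$
\State $\pi'_k\gets$ a policy maximizing $\E_{M\sim\nu}h^2_\pi(F,M)$ \Comment{probe}
\State $\pi_k\gets$ the answer of the exploration rule to $\Hy_k$ \Comment{refute}
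\State Play one episode with $\pi'_k$ and one with $\pi_k$, and set $K\gets k+1$
\State Among admissible $K^{-1/4}$-supported models with at most $K$ states, output a model $M_K$ whose DFA comes first (any model if there is none)
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Bound on the Episode Length}

Exact recovery needs a positive gap.
To compare with TCIRL, we recall the terms of~\cite[Sections~4.2--4.6]{tcirl}.
Markers $x_r,x_a$ are \emph{sound} for a model if, on its attainable histories, the DFA reads labels containing $x_r$ only in rejecting states and labels containing $x_a$ only in accepting states.
They are \emph{complete} if the following holds for the label sequence of every unterminated attainable history: if it is rejected, $x_r$ can follow some extension of it, and if it is accepted, $x_a$ can follow some prefix of it.

A successor-closed DFA is \emph{wrong} if it assigns the wrong phase to some unterminated attainable history.
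A \emph{counterexample} is a label sequence, attainable in $M^*$, on which the DFA reads a marker in a state of the opposite phase.
Corazza et al.\ show that, for sound and complete markers, every wrong DFA has a counterexample.
Their episode limit $m^*$ is the least length within which one exists for every wrong DFA no larger than the minimal DFA of the cause.

\begin{proposition}[Episode Length]\label{prop:length}
\begin{enumerate}
\item[(a)] If $J\ge(2n_c-1)|S|$, then $\Delta>0$.
\item[(b)] Under the assumptions of~\cite{tcirl}, let the admissible models be those with a successor-closed DFA and sound markers.
Then a successor-closed DFA is correct if and only if it is not wrong, and $J\ge m^*$ implies $\Delta>0$.
\item[(c)] For all $n\ge3$ and $|S|\ge3$, there are two environments with causes of $n$ states that satisfy the assumptions of~\cite{tcirl}, agree on the first $(2n-3)(|S|-1)$ steps, and have no correct DFA in common.
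\end{enumerate}
\end{proposition}

\begin{proof}
The infimum defining $\Delta$ is that of a continuous function over finitely many compact sets.
So $\Delta>0$ follows if every admissible $M$ with at most $n_c$ states and $d(M,M^*)=0$ has a correct DFA.

(a) Consider the at most $2n_c|S|$ product states of $M$ and $M^*$ together.
Write $z\sim_rz'$ if $z,z'$ have the same base state and their continuations have $d_r$-distance zero.
Then $z\sim_{r+1}z'$ holds exactly when they have the same base state and outcome distributions, and every outcome of positive probability leads to $\sim_r$-related successors.
Thus each partition refines the previous one, and the sequence is constant after its first repetition.
Since $\sim_0$ has $|S|$ classes, it is constant from $r=(2n_c-1)|S|$ on.
Hence $d(M,M^*)=0$ implies agreement at all lengths.

(b) If an admissible model agrees with $M^*$ for $r$ steps, its DFA has no counterexample of length at most $r$.
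So a correct DFA is not wrong, and neither is the DFA of $M$ above when $J\ge m^*$.
Conversely, equip a successor-closed DFA that is not wrong with the true initial distribution and kernels.
After termination the two kernels agree and no marker occurs.
The resulting model therefore agrees with $M^*$ and has sound markers.

(c) Let $p=|S|-1$.
The base states are a cycle $0,\dots,p-1$, entered at $0$, and a terminal state. The actions are $a$ and $b$.
From state $0$, Phase~1 moves to state $1$ with label $\{x_r\}$, and Phase~2 terminates with label $\{x_a\}$.
From every other state of the cycle, both phases advance along it.
The step from $p-1$ to $0$ is labeled by its action, and the remaining labels are empty.

Let $k=n-2$.
Both DFAs have rejecting states $0,\dots,k$, initial state $0$ and an accepting sink, and they ignore all labels except the two actions.
The letter $a$ sends $i$ to $\min(i+1,k)$.
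The letter $b$ sends $k-1$ to the sink and every $i<k-1$ to $0$.
It fixes $k$ in the first DFA and sends $k$ to $0$ in the second.

A word without $b$ never decreases the state, and the image of a word with $b$ contains at most one nonabsorbing state.
No word therefore permutes a set of states nontrivially, so both languages are $\mathrm{LTL}_f$-definable~\cite{mcnaughton,degiacomo}.
The markers are sound.
They are complete because $a$ never triggers the cause and $x_a$ directly follows the trigger.

The shortest word on which the DFAs differ is $u=a^kba^{k-1}b$, of length $2n-3$, and each letter takes $p$ steps.
This gives the claimed agreement.
Both behaviors at base state $0$ occur in both environments, so the two phases of a correct DFA must correspond to them.
Such a DFA gives the initial history and the history spelling $u$ the same phase in the first environment, and different phases in the second.
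\qed
\end{proof}

With the episode length in (c), every learner fails with probability at least $1/2$ in one of the two environments, however many episodes it plays.
The ratio of the bounds in (a) and (c) tends to $1$ as $n_c$ and $|S|$ grow.

\subsection{Theoretical Guarantees}

Our first theorem takes the place of counting DFAs. Exact recovery and policy convergence follow from it.
Put
\[
\Gamma(K)=6000\,n_c^3m^3\Lambda_{n_c}(K).
\]

\begin{theorem}[Cumulative Error]\label{thm:error}
Under Assumption~\ref{asm:cause} and for every exploration rule, there is an almost surely finite $k_0$, equal to $0$ with probability at least $1-\delta$, such that $n_k\le n_c$ for all $k\ge k_0$ and
\[
\sum_{k_0\le k<K}h^2_{\pi_k}(\Hy_k,M^*)\le\Gamma(K)\qquad\text{for all }K.
\]
\end{theorem}

\begin{proof}
Let $\Phi_n(k)=W_n(k)/\sqrt{L_k(M^*)}$ and
\[
g_{n,k}=\E_{M\sim\nu_{n,k}}\Big[1-\big(1-h^2_{\pi_k}(M,M^*)\big)\big(1-h^2_{\pi'_k}(M,M^*)\big)\Big].
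\]
For an episode $x$ played with $\pi$, the mean of $\sqrt{M(x)/M^*(x)}$ is $1-h_\pi^2(M,M^*)$.
Given the past and the two policies, the mean of $\Phi_n(k+1)$ is therefore $(1-g_{n,k})\Phi_n(k)$.
It follows that
\[
Z_k=\sum_{n\ge1}2^{-n}\Phi_n(k)\exp\Big(\sum_{i<k}g_{n,i}\Big)
\]
is a nonnegative supermartingale with $Z_0=1$.
By the maximal inequality, $Z^*=\sup_kZ_k$ is finite almost surely, and $Z^*\le1/\delta$ with probability at least $1-\delta$.
Let $k_0$ be the least $k\ge0$ with $Z^*\le(k+1)/\delta$.

We next bound the weight of the true size.
Let $\xi=1/(1+k(m+1))$.
Consider the models with the true DFA in which every parameter is at least $1-\xi$ times its true value.
In each simplex this condition selects a copy scaled by $\xi$, so these models have prior mass at least $\xi^Dn_c^{-n_c|\Sigma|}2^{-n_c}$.
Each has $\sqrt{L_k(M)/L_k(M^*)}\ge(1-\xi)^{k(m+1)}\ge1/e$.
Writing $\Lambda=\Lambda_{n_c}(k)$, we get
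\begin{equation}\label{eq:phi}
e^{\Lambda}\,\Phi_{n_c}(k)\ge(k+1)/\delta\ge Z^*\qquad\text{for }k\ge k_0 .
\end{equation}

Fix $k\ge k_0$.
Since $Z^*\ge\sum_j2^{-j}\Phi_j(k)$, the size $n_c$ passes the test of Algorithm~\ref{alg:par}, so $n_k\le n_c$.
For $n=n_k$, that test and~\eqref{eq:phi} give
\[
\Phi_n(k)\ge e^{-\Lambda}2^{-n_c}\Phi_{n_c}(k)\ge e^{-2\Lambda}2^{-n_c}Z^*.
\]
The term of $Z_k$ for this $n$ is at most $Z^*$.
Hence $\sum_{i\le k}g_{n,i}\le2\Lambda+2n_c\ln2+1\le5\Lambda$.
For each $n\le n_c$, apply this to the last round in $[k_0,K)$ that uses size $n$, if there is one. Summing gives
\begin{equation}\label{eq:gain}
\sum_{k_0\le k<K}g_{n_k,k}\le5n_c\Lambda_{n_c}(K).
\end{equation}

It remains to bound the error of round $k$ by $g=g_{n_k,k}$.
For both $\pi\in\{\pi_k,\pi_k'\}$, convexity gives $h^2_\pi(F,M^*)\le\E_{M\sim\nu}h^2_\pi(M,M^*)\le g$.
The probe attains the maximum $\eta$ of Lemma~\ref{lem:compress}, so the triangle inequality through $M^*$ gives $\eta\le4g$.
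That lemma holds for every policy, including one chosen after seeing $\Hy_k$. Therefore
\[
h^2_{\pi_k}(\Hy_k,M^*)\le2h^2_{\pi_k}(\Hy_k,F)+2h^2_{\pi_k}(F,M^*)\le1154\,n_c^2m^3g .
\]
Together with~\eqref{eq:gain}, this proves the theorem.
\qed
\end{proof}

In particular, with probability at least $1-\delta$, even a rule that knows $M^*$ exposes an error of $\eps$ in total variation in at most $2\Gamma(K)/\eps^2$ of the first $K$ rounds.

\begin{theorem}[Exact Recovery without Markers]\label{thm:recovery}
Under Assumption~\ref{asm:cause}, let the rule have a finite refutation ratio $\kappa$, and let $J\ge(2n_c-1)|S|$ or, more generally, $\Delta>0$.
Then the DFA of $M_K$ stabilizes almost surely at a correct DFA with $n_c$ states, and $d(M_K,M^*)\to0$.
With probability at least $1-\delta$, the output has this DFA for every $K$ with
\[
K>\max\{4\kappa^2\Gamma(K)^2,\ 16/\Delta^4\}.
\]
The number of episodes until stabilization is then polynomial in $n_c$, $|S|$, $|A|$, $|\Sigma|$, $m$, $\kappa$, $1/\Delta$ and $\ln(1/\delta)$.
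\end{theorem}

\begin{proof}
By Theorem~\ref{thm:error}, at most $k_0+\kappa\Gamma(K)\sqrt K$ rounds $k<K$ have $d(\Hy_k,M^*)>K^{-1/4}$.
Since $\Gamma$ grows logarithmically, this is less than $K/2$ for all large $K$.
If $k_0=0$, it is less than $K/2$ whenever $K>4\kappa^2\Gamma(K)^2$, which also implies $K\ge n_c$.

For such $K$, every model that agrees with $M^*$ is $K^{-1/4}$-supported.
The first correct DFA in the enumeration is thus a candidate for the output, and every candidate model is within $2K^{-1/4}$ of $M^*$.
Every earlier DFA is incorrect and has at most $n_c$ states, so its admissible models are at distance at least $\Delta$ from $M^*$.
None of them is a candidate once $K>16/\Delta^4$.
\qed
\end{proof}

The learner knows none of $n_c$, $\kappa$ and $\Delta$.
With $\eps$-greedy exploration and Proposition~\ref{prop:length}(b), Theorem~\ref{thm:recovery} gives our learner the full conclusion of~\cite[Theorem~1]{tcirl} under the hypotheses of that theorem, including its episode limit $m^*$.

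For control, fix a reward function of $(s,a,s')$ and a discount factor $\gamma<1$.
Let the policy after $K$ rounds be greedy for the optimal Q-function of the MDP on the product states of $M_K$, with unobserved rewards set to $0$.

\begin{theorem}[Policy Convergence]\label{thm:policy}
Under the conditions of Theorem~\ref{thm:recovery}, suppose that every attainable product state of the final DFA is attainable in fewer than $J$ steps, and that the reward of every attainable transition is eventually known.
Then, almost surely, the policy is optimal for the NMDP for all large $K$.
\end{theorem}

The first condition holds if $J\ge n_c|S|$.
Given the first, the second holds almost surely under $\eps$-greedy exploration and under the rule of Section~\ref{sec:rule}, because both keep $\pi_k(x)$ bounded away from zero.

\begin{proof}
Let $M$ be a model with the final DFA that agrees with $M^*$.
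For attainable $x$ with $|x|<J$, the convergence $d(M_K,M)\to0$ gives $M_K(xao)/M_K(x)\to M(o\mid x,a)$.
So the transition probabilities converge on the attainable product states, a set that $M$ never leaves.

Let $e_K$ be the largest difference between the optimal Q-functions of $M_K$ and $M$ on this set.
All Q-values are uniformly bounded, so the Bellman equations give $e_K\le\gamma e_K+o(1)$, and $e_K\to0$.
There are finitely many states and actions, so eventually every greedy action on this set is optimal for $M$.
Finally, every policy has the same return in $M$ and $M^*$.
\qed
\end{proof}

\section{Optimizing the Exploration}\label{sec:explore}

Theorem~\ref{thm:error} leaves the rule free.
We first show that a suitable rule competes with every learner, and then construct an explicit one.

\subsection{Learning Is Equivalent to Refutation}

Let $\mathcal D$ be any class of models with at most $n$ states, and let $\eps\in(0,1)$.
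The \emph{learning cost} $T(\eps)$ is the least number of episodes with which some learner, for every $M\in\mathcal D$, outputs with probability at least $3/4$ an environment within $d$-distance $\eps$ of $M$.

The \emph{refutation cost} $R(\eps)$ is the infimum of all $R\ge1$ with the following property.
For every hypothesis $\Hy$ with $n$ states, one policy $\pi$ has $h_\pi^2(\Hy,M)\ge1/R$ for all $M\in\mathcal D$ with $d(\Hy,M)>\eps$.
This is a quantitative form of the requirement in~\cite{tcirl} that every wrong hypothesis have a counterexample.
It is both necessary and sufficient for learning from polynomially many episodes.

\begin{theorem}[Learning and Refutation]\label{thm:equiv}
For every such class $\mathcal D$,
\begin{align*}
R(3\eps)&\le576\,T(\eps)+8/\eps^2,\\
T(2\eps)&\le\widetilde O\big(n^3m^3|\Sigma|(n+|S|^2|A|)\,R(\eps)\big),
\end{align*}
where $\widetilde O$ hides a factor logarithmic in its argument.
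\end{theorem}

\begin{proof}
For the second bound, run Algorithm~\ref{alg:par} with $\delta=1/4$, and let the rule return the policy that exists for $R=2R(\eps)$.
With probability at least $3/4$, at most $2R(\eps)\Gamma(K)$ of the first $K$ hypotheses are farther than $\eps$ from $M^*$.
Choose $K>4R(\eps)\Gamma(K)$, with $n$ in place of $n_c$ in $\Gamma$.
Then $M^*$ is $\eps$-supported, and any $\eps$-supported model is a valid output.

For the first bound, take a learner with $T=T(\eps)$ episodes and simulate it in a given hypothesis $\Hy$.
Let $\pi^1$ play the policy of a uniformly chosen episode of this simulation.
Let $\pi^2$ play a policy attaining $d(G,\Hy)$, where $G$ is the simulated output.
Neither mixture depends on the true environment.

Fix $M\in\mathcal D$ with $d(\Hy,M)>3\eps$, and compare the joint laws of the learner's random seed and episodes in $\Hy$ and in $M$.
By Lemma~\ref{lem:chain}, applied for each seed, their squared Hellinger distance is at most $9T\,h^2_{\pi^1}(\Hy,M)$.
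If their total variation distance is at least $1/4$, then $h^2_{\pi^1}(\Hy,M)\ge1/(288T)$.

Otherwise the simulation has $d(G,M)\le\eps$ with probability at least $1/2$.
On this event $d(G,\Hy)>2\eps$, so the policy attaining this distance separates $\Hy$ from $M$ by more than $\eps$ in total variation.
Hence $h^2_{\pi^2}(\Hy,M)\ge\eps^2/4$.
In both cases, the equal mixture $\pi$ of $\pi^1$ and $\pi^2$ has $h_\pi^2(\Hy,M)\ge\min\{1/(576T),\eps^2/8\}$.
\qed
\end{proof}

\subsection{An Explicit Rule}\label{sec:rule}

Because a hypothesis has few configurations, a rule can visit each of them and test it against all others.
Assume $m\ge3J$ and fix a policy $\pi^\circ$, for example the uniform one.

Given $\Hy$, let $Y$ be the set of configurations attainable in $\Hy$ within $2J$ steps.
For $y\in Y$, let $\alpha_y$ be a policy that reaches $y$ in $\Hy$ with the largest possible probability, $p_y>0$.
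The \emph{access policies} are $\pi^\circ$ and all $\alpha_y$.
The \emph{tests} are $J$-step policies: the uniform one and, for every two $y,y'\in Y$ with the same base state, one that attains $d(\Hy_y,\Hy_{y'})$.

The rule picks uniformly an access policy $\alpha$, times $0\le t\le t'\le2J$ and a test $\beta$.
It follows $\alpha$ for $t$ steps, acts uniformly until step $t'$, runs $\beta$, and acts uniformly afterwards.
The next parameters enter only its analysis.

\begin{definition}[Anchors and Depth]
Let $\rho\in(0,1]$.
An attainable product state $z$ of $M^*$ is an anchor if at least one of the following holds.
\begin{enumerate}
\item It is \textbf{reachable}: for some $t\le J$, the policy $\pi^\circ$ is in $z$ after $t$ steps with probability at least $\rho$.
\item It is \textbf{recognizable}: for every attainable $z'$ with the same base state, the laws of $J$ uniform steps from $z$ and $z'$ have total variation distance at least $\rho\,d(M^*_z,M^*_{z'})$.
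\end{enumerate}
The depth $\ell$ is the least positive integer such that $\ell=J$ or every $\ell$ consecutive product states on an attainable history include an anchor.
\end{definition}

\begin{theorem}[Refutation by Anchors]\label{thm:rule}
Let $N=(2J+1)|S|n_c$.
For every $\rho$ and the corresponding depth $\ell$, the rule has refutation ratio $324\,N^{15}|A|^{2\ell}\rho^{-4}$.
\end{theorem}

\begin{proof}
Let $\Hy$ have at most $n_c$ states, and write $M=M^*$.
We have $|Y|\le N$, there are at most $N^2$ tests, and the rule mixes at most $2N^5$ policies.
Let $\tau$ be the largest total variation distance between $\Hy$ and $M$ under one of them.
The mixture $\pi$ satisfies $\tau^2\le4N^5h_\pi^2(\Hy,M)$, so it suffices to prove
\begin{equation}\label{eq:goal}
d(\Hy,M)\le9N^5|A|^\ell\tau/\rho^2 .
\end{equation}
We may assume $\tau\le\rho/2$. All expectations below are in $\Hy$.

\emph{Local errors.}
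For $|x|\le2J$, let $f(x)$ be the largest total variation distance between $\Hy_x$ and $M_x$ under a test, with $f(x)=1$ if $M(x)=0$.
Probability vectors $P,Q$ and weights $w,w'\ge0$ satisfy
\[
w\|P-Q\|_1\le\|wP-w'Q\|_1+|w-w'|\le2\|wP-w'Q\|_1,
\]
and the right side is $2w$ if $w'=0$.
Apply this with $w=\Hy(x)$ and $w'=M(x)$, and sum over histories and tests.
This gives $\E f(x_{t'})\le2N^2\tau$ for every choice of $\alpha,t,t'$.

Define $\lambda(x)=|A|^\ell\sum_{t'=|x|}^{2J}\E[f(x_{t'})\mid x]$, with uniform actions after $x$.
For every access policy and $t\le2J$,
\[
\E\lambda(x_t)\le\theta:=2N^3|A|^\ell\tau .
\]

\emph{Witness histories.}
Each $y\in Y$ is the configuration of some history $x_y$, attainable in $\Hy$, with $\lambda(x_y)\le u(y):=\theta/p_y$.
Let $U(y)$ be the maximum, over policies, of the expected sum of $u$ over the configurations visited strictly after $y$ and up to step $2J$.
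We apply $u$ and $U$ to histories through their configurations.
No policy visits $y$ with probability above $p_y$, so $\E U(x_t)\le\sum_yp_yu(y)\le N\theta$ under every policy.

Let $z$ be a reachable anchor, with its time $t\le J$.
Under $\pi^\circ$, the histories of length $t$ that are attainable in $M$ and lead to $z$ have probability at least $\rho-\tau\ge\rho/2$ in $\Hy$.
So one of them, $x_z$, is attainable in both environments and has
\[
\lambda(x_z)+U(x_z)\le v:=2(N+1)\theta/\rho .
\]

\emph{Induction.}
Let $e_r(x)=d_r(\Hy_x,M_x)$.
For $r\le J$ and $x$ attainable in both environments with $|x|+r\le2J$, we claim
\begin{equation}\label{eq:ind}
f(x)/\rho+e_r(x)\le(2/\rho)\big(\lambda(x)+U(x)+rv\big).
\end{equation}
For $r=0$ this follows from $f\le\lambda$.
For $r>0$, run from $x$ a deterministic policy attaining $e_r(x)$.
Stop at the first step $j\ge1$ at which the history $x'$ reaches an anchor, or becomes unattainable in $M$, or $j=r$.
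Then $j\le\ell$, so the two laws of the stopped history are within total variation distance $|A|^\ell f(x)$.
Coupling them optimally gives
\begin{equation}\label{eq:stop}
e_r(x)\le|A|^\ell f(x)+\E\big[\mathbf 1\{M(x')>0\}\,e_{r-j}(x')\big].
\end{equation}
We show that every stopped $x'$ attainable in both environments satisfies
\begin{equation}\label{eq:step}
e_{r-j}(x')\le f(x')/\rho+(2/\rho)\big(u(x')+U(x')+rv\big).
\end{equation}
This is trivial if $j=r$. Otherwise $x'$ leads to an anchor $z$.

Suppose that $z$ is reachable, so $M_{x'}=M_{x_z}$.
A test attains the distance between $\Hy_{x'}$ and $\Hy_{x_z}$, which is therefore at most $f(x')+f(x_z)$.
Hence $e_{r-j}(x')\le f(x')+f(x_z)+e_{r-j}(x_z)$.
As $|x_z|\le J$, the induction hypothesis bounds the last two terms together by $(2/\rho)(v+(r-j)v)$, which gives~\eqref{eq:step}.

Suppose that $z$ is recognizable, and let $y=y(x')$, so $\Hy_{x'}=\Hy_{x_y}$.
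If $M(x_y)=0$, then $u(y)\ge f(x_y)=1$ and \eqref{eq:step} is trivial.
Otherwise the uniform test gives $d(M_{x'},M_{x_y})\le(f(x')+f(x_y))/\rho$.
Hence $e_{r-j}(x')\le f(x')/\rho+f(x_y)/\rho+e_{r-j}(x_y)$.
As $|x_y|=|x'|$, the induction hypothesis applies to $x_y$ and gives~\eqref{eq:step}.

The definition of $U$ gives $\E[u(x')+U(x')]\le U(x)$.
Since $1\le j\le\ell$, a comparison with uniform actions gives $\E f(x')\le\lambda(x)-|A|^\ell f(x)$.
Substituting \eqref{eq:step} and these two bounds into~\eqref{eq:stop}, and using $f\le\lambda$ and $\rho\le1$, proves~\eqref{eq:ind}.

Finally, the initial distributions differ by at most $\tau$.
Averaging~\eqref{eq:ind} with $r=J$ over the initial state gives
\[
d(\Hy,M)\le\tau+(2/\rho)\big((N+1)\theta+Jv\big)\le\tau+4N^2\theta/\rho^2,
\]
which implies~\eqref{eq:goal}.
\qed
\end{proof}

The two kinds of anchor correspond to the reachability and distinguishability that~\cite{ronca21} requires together at every state.
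Here either property suffices, and it is needed only once in every $\ell$ steps.

\paragraph{Comparison with TCIRL.}
Consider a corridor of $p$ cells.
In all but the last, action $a$ moves right with an empty label and action $b$ terminates with the marker $x_r$.
The step out of the last cell is labeled by its action, and one further step terminates with the marker of the current phase.
The cause is an occurrence of the label $a$.
With zero rewards, zero initial Q-values and uniform tie-breaking, TCIRL acts uniformly and needs $2^p$ episodes in expectation to see its first counterexample.

Now take $J=3|S|$ and $m=3J$, with all models admissible.
Every attainable product state is recognizable with $\rho=1$, so $\ell=1$.
Moreover $\Delta\ge1/2$.
Indeed, the environment is deterministic, so a model at distance below $1/2$ can be rounded to one that agrees with it for $J$ steps, and the proof of Proposition~\ref{prop:length}(a) applies.
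By Theorems~\ref{thm:recovery} and~\ref{thm:rule}, our learner stabilizes after a number of episodes polynomial in $p$.

\section{Conclusion}

A hidden regular cause can be recovered without markers, from episodes whose length is linear in its size.
The consensus of many small automata can be compressed to one small automaton.
As a result, learning the dynamics costs only a polynomial factor more episodes than refuting one hypothesis.

\paragraph{Limitations and future work.}
Our guarantees concern a new learner, and its weights, probes and compression take exponential time in a direct implementation.
We have not evaluated it experimentally or optimized the exponents.
The refutation ratio and the inverse gap can be exponential, so exact recovery is not polynomial in every environment.
It would be useful to find classes of causes for which the compression can be computed efficiently.

\end{document}
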